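# The Exact Price of Learning under Entropic Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for episodic reinforcement learning with the entropic risk measure (EntRM) apply the risk measure within each episode, but not to the randomness of learning. We ask whether the $\tilde O(\sqrt K)$ bounds of Liang and Luo (2022) can be strengthened to cover the EntRM of the total reward over all $K$ episodes.

For a risk parameter $\beta<0$ they cannot, and we determine the loss exactly. For every class of transition kernels, the minimax regret under this criterion is $KD+\tilde O(\sqrt K)$. Here $D$ is the largest gap between the average optimal value of several models and the optimal value of their geometric mean. We also identify $D$ with a decision-estimation coefficient.

For tabular problems with $S$ states, $A$ actions and horizon $H$, we prove $D=\Theta(\min\{H,|\beta|H^3SA\})$, with sharp constants in both extreme regimes. An efficient algorithm attains this rate up to a logarithmic factor. In contrast, every algorithm with sublinear conventional regret can lose almost $H-1$ per episode.

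For $\beta>0$, the minimax regret is bounded and converges to $\beta^{-1}(1+S(H-2))\log A$.

## 1 Introduction

Risk-sensitive reinforcement learning (RSRL) replaces the expected return by a risk measure of the return. The EntRM $U_\beta$ is a standard choice because it admits dynamic programming (Howard and Matheson, 1972). Liang and Luo (2022) trace this to its independence and tower properties. They design distributional algorithms, called `RODI`, which satisfy with high probability

$$\mathrm{Regret}(K)\triangleq\sum_{k=1}^K\big(V^*-V^{\pi^k}\big)=\tilde O\Big(\frac{e^{|\beta|H}-1}{|\beta|}H\sqrt{S^2AK}\Big).\tag{1}$$

A learner faces two sources of randomness. The return $Z^k$ of episode $k$ is random given the policy $\pi^k$. The policy is also random, because it depends on earlier data. Criterion (1) applies $U_\beta$ only to the first source. Accordingly, the lower bound of Liang and Luo scores an algorithm by $\mathbb E[\sum_kU_\beta(Z^k\mid\pi^k)]$.

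By the tower property, an agent with entropic preferences aggregates conditional values with $U_\beta$ again, rather than with an expectation. Its value for the whole run is $U_\beta(\sum_kZ^k)$, which would be $KV^*$ if it knew the model. We call the difference the *lifetime regret*. This leads to the following question:

> *How much of guarantee (1) survives when the agent judges its own learning by its own risk measure?*

The answer depends on the sign of $\beta$. A risk-averse learner loses a fixed amount per episode however long it runs, and we give an exact formula for this amount. For a risk-seeking learner, both $\sqrt K$ and $e^{\beta H}$ disappear.

### 1.1 Related Work

Criterion (1) was studied by Fei et al. (2020, 2021). Hu and Leung (2023) improved the dependence on $S$, and Essakine and Vernade (2026) found the tight exponential factor for policy identification. These works evaluate each policy conditionally on the past. Our results concern a different criterion and do not contradict theirs. Adaptive control with a long-run exponential criterion goes back at least to Duncan et al. (2001).

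The closest work concerns the tails of bandit regret (Audibert et al., 2009; Fan and Glynn, 2021; Simchi-Levi et al., 2022, 2023). It shows that small expected regret forces a heavy tail. Linear growth of risk-averse lifetime regret in bandits can be deduced from such bounds, and Proposition 11 uses the same change of measure. The new content here is the exact rate for every model class, the full set of achievable values, and the dependence on $S,A,H$. Bongole et al. (2026) bound the conditional value at risk of the regret in episodic problems, where the growth remains $\sqrt K$.

The decision-estimation coefficient (DEC) of Foster et al. (2021) bounds minimax expected regret from both sides, up to factors that include the complexity of estimation (Foster et al., 2023). We show that a version of it is exactly the asymptotic lifetime regret per episode.

### 1.2 Contributions

1. For $\beta<0$ and any model class, we characterize the values per episode that one algorithm can achieve simultaneously on all models. This gives the exact minimax rate (Corollary 8).
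2. We evaluate this rate for tabular problems (Theorem 9) and approach it with an efficient algorithm (Theorem 6).
3. For $\beta>0$, we find the exact limit of the minimax lifetime regret (Theorem 10).

| Risk parameter | Algorithm | Worst-case lifetime regret for large $K$ |
|---|---|---|
| $\beta<0$ | `RODI` | at least $(H-1-o(1))K$ |
| $\beta<0$ | `LBVI` (efficient) | $\tilde O(\lvert\beta\rvert H^3SAK)$ |
| $\beta<0$ | `GMVI` and lower bound | $KD+o(K)$, with $D=\Theta(\min\{H,\lvert\beta\rvert H^3SA\})$ |
| $\beta>0$ | random fixed policy and lower bound | $\beta^{-1}(1+S(H-2))\log A-o(1)$ |

## 2 Preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$ and $[y]^+=\max\{y,0\}$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. A *prior* is a finitely supported probability distribution on kernels. Constants in $O(\cdot)$ are universal unless stated otherwise.

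### 2.2 Episodic MDP

The Markov decision process (MDP) has $S\ge2$ states, $A\ge2$ actions, horizon $H\ge2$ and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known. The unknown kernel $P$ lies in a known, nonempty and otherwise arbitrary class $\mathcal P$.

The kernel has a row $P_x$ for each $x=(h,s,a)$ with $h<H$. A *transition* is a pair $t=(x,s')$, and we write $P(t)=P_x(s')$. There are $J=(H-1)S^2A$ transitions.

For a one-episode trajectory $\tau$, let $Z(\tau)$ be its total reward and $P(\tau)$ the product of $P(t)$ over its transitions. We use the same notation for a $K$-episode history $\omega$. Let $\Pi$ be the set of deterministic Markov policies, and $\Omega_\pi$ the set of trajectories whose actions follow $\pi$.

An algorithm may know $K$, and may choose each action at random as a function of all past observations. A history then has probability $\sigma(\omega)P(\omega)$, where $\sigma(\omega)$ is the product of the action probabilities and does not depend on $P$.

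### 2.3 Risk Measure

For $\beta\ne0$, let $U_\beta(X)=\beta^{-1}\log\mathbb Ee^{\beta X}$. It is monotone and translation-invariant. Define

$$V^\pi(P)=\frac1\beta\log\sum_{\tau\in\Omega_\pi}P(\tau)e^{\beta Z(\tau)},\qquad V^*(P)=\max_{\pi\in\Pi}V^\pi(P).\tag{2}$$

The lifetime value and lifetime regret of an algorithm are

$$\mathrm{Val}(P,K)\triangleq U_\beta\Big(\sum_{k=1}^KZ^k\Big),\qquad \mathrm{LReg}(P,K)\triangleq KV^*(P)-\mathrm{Val}(P,K).$$

To compare them with (1), introduce the tilted law $\tilde P^\pi(\tau)=P(\tau)e^{\beta(Z(\tau)-V^\pi(P))}$ on $\Omega_\pi$. For an algorithm that selects $\pi^k\in\Pi$ in each episode, substitution gives

$$\mathrm{LReg}(P,K)=-\frac1\beta\log\tilde{\mathbb E}\,e^{-\beta\,\mathrm{Regret}(K)},$$

where episode $k$ is drawn from $\tilde P^{\pi^k}$ under $\tilde{\mathbb E}$. As $\beta\to0$, this becomes the usual expected regret.

## 3 Dynamic Programming with Geometric Mean Models

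From now on $\beta=-b<0$, except in Section 7.

A *defective kernel* $G$ has nonnegative entries and row sums at most one. Formula (2) defines $V^*(G)\in[0,\infty]$. The missing mass acts as an atom of the return at $+\infty$, so a defective kernel is an optimistic model. Set

$$W_H(s)=\min_ae^{-br_H(s,a)},\qquad W_h(s)=\min_ae^{-br_h(s,a)}\sum_{s'}G_{h,s,a}(s')W_{h+1}(s').\tag{3}$$

**Proposition 1 (Principle of optimality).** *A policy that is greedy in (3) attains $V^*(G)=-b^{-1}\log W_1(s_1)$. Moreover, every algorithm satisfies*

$$\sum_\omega\sigma(\omega)G(\omega)e^{-bZ(\omega)}\ge e^{-bKV^*(G)}.$$

**Proof.** Fix a partial history that is at state $s$ in step $h$ of episode $k$. Sum the remaining factors over all its continuations. By backward induction, this sum is at least $W_h(s)W_1(s_1)^{K-k}$, since an average over actions is at least their minimum. Greedy actions give equality. The case $K=1$ gives the first claim, and general $K$ gives the second. ∎

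Taking $G=P$ shows that $KV^*(P)$ is the best lifetime value when $P$ is known.

**Definition.** The *geometric mean model* of a prior $\lambda$ is

$$\bar P_\lambda(t)\triangleq\prod_{P:\lambda(P)>0}P(t)^{\lambda(P)}.$$

It is a defective kernel by the AM–GM inequality. A target $f:\mathcal P\to[-H,H]$ is *feasible* if $\mathbb E_\lambda f\le V^*(\bar P_\lambda)$ for every prior $\lambda$ on $\mathcal P$. The *price of learning* is

$$D(\mathcal P)\triangleq\sup_\lambda\big\{\mathbb E_{P\sim\lambda}V^*(P)-V^*(\bar P_\lambda)\big\}.\tag{4}$$

We have $0\le D(\mathcal P)\le H$, and the target $V^*-D(\mathcal P)$ is feasible.

To bound (4), we compare the missing mass with an exploration bonus. For a probability vector $p$, write $U(p,v)=-b^{-1}\log\sum_sp(s)e^{-bv(s)}$. Let $L_j=(e^{bj}-1)/b$ be the Lipschitz constant of Liang and Luo. If $v$ takes values in $[0,j]$, then

$$|U(p,v)-U(q,v)|\le\tfrac12L_j\|p-q\|_1\le L_j\sqrt{\mathrm{KL}(q\|p)/2}.\tag{5}$$

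The first inequality holds because $e^{-bv}\in[e^{-bj},1]$, and the second is Pinsker's inequality.

Given a kernel $\hat P$ and bonuses $\kappa_x\in[0,\infty]$, define $\hat V_H(s)=\max_ar_H(s,a)$ and

$$\hat V_h(s)=\max_a\Big\{r_h(s,a)+\min\big\{H-h,\ U(\hat P_x,\hat V_{h+1})+\kappa_x\big\}\Big\},\qquad x=(h,s,a).\tag{6}$$

**Lemma 2 (Optimism deficit).** *Let $\xi_x=\big[L_{H-h}\sqrt{\mathrm{KL}(\hat P_x\|P_x)/2}-\kappa_x\big]^+$, with $\xi_x=0$ if $\kappa_x=\infty$. Then $V^*(P)-\hat V_1(s_1)\le\sum_x\xi_x$. If $0<\kappa_x<\infty$, then*

$$\xi_x\le\frac{L_{H-h}^2\,\mathrm{KL}(\hat P_x\|P_x)}{8\kappa_x}.$$

**Proof.** Let $V_h^*$ be the optimal value function of $P$, and put $\delta_h=\max_s(V^*_h-\hat V_h)(s)$. Then $\delta_H=0$. Since $\hat V_{h+1}\in[0,H-h]$, inequality (5) gives

$$U(P_x,V^*_{h+1})-\delta_{h+1}\le U(P_x,\hat V_{h+1})\le\min\{H-h,\,U(\hat P_x,\hat V_{h+1})+\kappa_x\}+\xi_x.$$

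Hence $\delta_h\le\delta_{h+1}+\sum_{s,a}\xi_{h,s,a}$. The last claim follows from $\sqrt y-\kappa\le y/(4\kappa)$. ∎

**Proposition 3.** *For every class $\mathcal P$,*

$$D(\mathcal P)\le\frac{bSA}8\sum_{j=1}^{H-1}L_j^2\le\frac{e^{2bH}}{24}\,bH^3SA.$$

**Proof.** Fix $\lambda$. Write row $x$ of $\bar P_\lambda$ as $e^{-b\kappa_x}\hat P_x$, where $\hat P_x$ is a probability vector. Without the clipping at $H-h$, recursion (6) is (3) in logarithmic form. Thus $\hat V_1(s_1)\le V^*(\bar P_\lambda)$.

If $\kappa_x<\infty$, then

$$\mathbb E_\lambda\mathrm{KL}(\hat P_x\|P_x)=\sum_{s'}\hat P_x(s')\log\frac{\hat P_x(s')}{\bar P_\lambda(x,s')}=b\kappa_x.$$

Lemma 2 now gives $\mathbb E_\lambda\xi_x\le bL_{H-h}^2/8$. This also holds for $\kappa_x\in\{0,\infty\}$, where $\xi_x=0$. Sum over $x$ and use $L_j\le je^{bH}$. ∎

## 4 GMVI

Geometric Mean Value Iteration (`GMVI`) attains any feasible target. Its design follows approachability by exponential weights (Blackwell, 1956; Freund and Schapire, 1997). The weights are likelihoods biased toward high values, as in Kumar and Becker (1982) and Zhang (2022).

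Fix a feasible $f$. Write $Y_t(P)=-\log P(t)\in[0,\infty]$, and set

$$B=bH+H\log S+\log K,\qquad\eta=\frac1{2B(J+\sqrt{HK})}.$$

Partition $\mathcal P$ according to the integers $\lfloor Kf(P)\rfloor$ and $\lfloor HK\min\{Y_t(P),KB+1\}\rfloor$, where $t$ ranges over all transitions. Let $\mathcal N$ contain one kernel from each nonempty cell. Then $\log|\mathcal N|=O(J\log(HKB))$.

**Algorithm 1** (`GMVI`). For $k=1,\dots,K$, with past history $\omega_{<k}$:

1. Set $\lambda_k(P)\propto\big(e^{bkf(P)}P(\omega_{<k})\big)^\eta$ on $\mathcal N$.
2. Call a transition $t$ *plausible* if $\mathbb E_{\lambda_k}P(t)^\eta\ge e^{-\eta B}$.
3. Set $\mu_k(P)\propto\lambda_k(P)\prod_{t\text{ plausible}}P(t)^\eta$.
4. Play a greedy policy $\pi^k$ of (3) with $G=\bar P_{\mu_k}$.

If all weights in Line 1 vanish, the algorithm plays a fixed policy. Like `RODI`, it is deterministic and uses only policies in $\Pi$. Line 3 prevents a model of tiny weight from driving an entry of the geometric mean to zero.

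**Theorem 4 (Upper bound of `GMVI`).** *If $f$ is feasible, then $\mathrm{Val}(P,K)\ge Kf(P)-\varepsilon_K$ for every $P\in\mathcal P$, where*

$$\varepsilon_K=O\Big(\frac{JB}b\big(J+\sqrt{HK}\big)\log(HKB)\Big).$$

**Remark.** With the other parameters fixed, $\varepsilon_K=O(\sqrt K\log^2K)$. No regularity of $\mathcal P$ or $f$ is needed.

We first compare a power mean under $\lambda_k$ with a geometric mean under $\mu_k$. We omit the index $k$.

**Lemma 5.** *The prior $\mu$ is well defined, and $\mathbb E_\lambda f\le\mathbb E_\mu f+2\eta JHB$. If all transitions of $\tau$ are plausible, then*

$$\big(\mathbb E_\lambda P(\tau)^\eta\big)^{1/\eta}\le e^{2\eta JHB^2}\bar P_\mu(\tau).$$

**Proof.** Let $Y$ be the sum of $Y_t$ over plausible $t$, and let $\zeta=\mathbb E_\lambda e^{-\eta Y}$. Each plausible $t$ satisfies $\mathbb E_\lambda(1-e^{-\eta Y_t})\le\eta B$. Since $y\mapsto1-e^{-\eta y}$ is subadditive,

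$$1-\zeta\le\eta JB\le\tfrac12.$$

Thus $\mu=\lambda e^{-\eta Y}/\zeta$ exists. The bound on $\mathbb E_\lambda f$ follows from $\lambda\ge\zeta\mu$ and $|f|\le H$.

Put $Y_\tau=-\log P(\tau)$ and $\alpha=\eta^{-1}\mathbb E_\lambda(1-e^{-\eta Y_\tau})$. Subadditivity gives $\alpha\le HB$. The transitions of $\tau$ are distinct, so $Y_\tau\le Y$. Using $1-e^{-y}\ge ye^{-y}$ and the convention $\infty\cdot0=0$, we obtain

$$\alpha\ge\mathbb E_\lambda\big[Y_\tau e^{-\eta Y}\big]=\zeta\,\mathbb E_\mu Y_\tau.$$

Hence $\mathbb E_\mu Y_\tau\le\alpha+2(1-\zeta)\alpha\le\alpha+2\eta JHB^2$. To finish, note that $\eta^{-1}\log\mathbb E_\lambda P(\tau)^\eta\le-\alpha$ and $\log\bar P_\mu(\tau)=-\mathbb E_\mu Y_\tau$. ∎

**Proof of Theorem 4.** Define the potential

$$\Phi_k=e^{-bZ(\omega_{\le k})}\Big(\sum_{P\in\mathcal N}\big(e^{bkf(P)}P(\omega_{\le k})\big)^\eta\Big)^{1/\eta},\qquad\Phi_0=|\mathcal N|^{1/\eta}.$$

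Once it is zero, it stays zero. Otherwise, if episode $k$ produces $\tau$, Jensen's inequality gives

$$\frac{\Phi_k}{\Phi_{k-1}}=e^{-bZ(\tau)}\Big(\frac{\mathbb E_\lambda P(\tau)^\eta}{\mathbb E_\lambda e^{-\eta bf}}\Big)^{1/\eta}\le e^{b\mathbb E_\lambda f}e^{-bZ(\tau)}\big(\mathbb E_\lambda P(\tau)^\eta\big)^{1/\eta}.$$

We sum this over $\tau\in\Omega_{\pi^k}$. Trajectories with an implausible transition contribute at most $S^He^{bH}e^{-B}=1/K$. By Lemma 5, Proposition 1 and feasibility, the others contribute at most

$$\exp\big(b\mathbb E_\lambda f+2\eta JHB^2-bV^*(\bar P_\mu)\big)\le e^{4\eta JHB^2},$$

where we used $b\le B$. Iterating over the episodes yields

$$\sum_\omega\Phi_K(\omega)\le|\mathcal N|^{1/\eta}\,e^{1+4\eta JHB^2K}.$$

The sum runs over the at most $S^{HK}$ histories consistent with the algorithm.

Now fix $P\in\mathcal P$, and let $P'\in\mathcal N$ represent its cell. We bound

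$$e^{b(Kf(P)-\mathrm{Val}(P,K))}=\sum_\omega P(\omega)e^{b(Kf(P)-Z(\omega))}.$$

Histories containing a transition with $Y_t(P)>KB$ contribute at most $S^{HK}e^{bHK}e^{-KB}\le1$ in total. For any other history we have $P(\omega)\le eP'(\omega)$. Since $Kf(P)\le Kf(P')+1$, its term is at most $e^{1+b}\Phi_K(\omega)$. Therefore

$$b\big(Kf(P)-\mathrm{Val}(P,K)\big)\le3+b+\frac{\log|\mathcal N|}\eta+4\eta JHB^2K.$$

Substituting $\eta$ completes the proof. ∎

## 5 LBVI

The set $\mathcal N$ can be exponentially large. Lifetime Bonus Value Iteration (`LBVI`) runs in time $O(KHS^2A)$, as does `RODI-MB`. It uses a bonus inversely proportional to the visit count, a form also used by Simchi-Levi et al. (2022) and Lee and Oh (2025).

**Algorithm 2** (`LBVI`). Set $\theta=bKL_H^2/2$. For $k=1,\dots,K$:

1. Compute the counts $N_x^k$ and the empirical kernel $\hat P^k$.
2. Set $\kappa_x=\theta/N^k_x$. For unvisited $x$, set $\kappa_x=\infty$ and choose the row arbitrarily.
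3. Compute $\hat V^k$ by (6) and play a greedy policy.

**Theorem 6 (Upper bound of `LBVI`).** *For every kernel $P$,*

$$\mathrm{LReg}(P,K)=O\Big(bH^3SAK\log\Big(e+\frac1{bHSA}\Big)+\frac{HS^2A}b\log(K+1)\Big).$$

**Proof.** If $bH>1$, the claim follows from $\mathrm{LReg}\le HK$. Assume $bH\le1$, so that $L\triangleq L_H\in[H,2H]$.

For each $x$, draw $K$ independent samples from $P_x$ in advance, and reveal one at each visit. Let $\hat P_{x,n}$ be the empirical law of the first $n$ samples, and set

$$I_x=\max_{n\in[K]}n\,\mathrm{KL}(\hat P_{x,n}\|P_x).$$

There are at most $(n+1)^S$ empirical laws $q$, each of probability at most $e^{-n\mathrm{KL}(q\|P_x)}$. Hence $\mathbb Ee^{I_x}\le(K+1)^{S+1}$. The $I_x$ are independent, and Lemma 2 gives

$$\sum_k\big(V^*(P)-\hat V_1^k(s_1)\big)\le\frac1{4b}\sum_xI_x.$$

Let $x_h^k=(h,s^k_h,a^k_h)$ and

$$M=\sum_{k}\sum_{h<H}\big[U(P_{x_h^k},\hat V^k_{h+1})-\hat V^k_{h+1}(s^k_{h+1})\big].$$

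Telescope (6) along each trajectory and apply (5). With $N_x$ denoting the final count, we get

$$\sum_k\big(\hat V_1^k(s_1)-Z^k\big)\le M+\sum_x\Big(H+\sum_{n=1}^{N_x}\Big[\min\Big\{H,\frac\theta n\Big\}+L\sqrt{\frac{I_x}{2n}}\Big]\Big).$$

The inner sum is at most $\theta+\theta\log(1+HN_x/\theta)+L\sqrt{2I_xN_x}$. Moreover, $L\sqrt{2I_xN_x}\le I_x/(4b)+2bL^2N_x$. The counts at each step sum to $K$, so concavity of the logarithm gives

$$KV^*(P)-\sum_kZ^k\le M+\frac1{2b}\sum_xI_x+C,$$

where

$$C=2bL^2HK+HSA\Big(H+\theta+\theta\log\Big(1+\frac{HK}{SA\theta}\Big)\Big).$$

Since $U(p,v)\le\sum_sp(s)v(s)$, each increment of $M$ has nonpositive conditional mean. Its conditional range is at most $H$. Hoeffding's lemma therefore gives $\mathbb Ee^{2bM}\le e^{b^2H^3K/2}$. By the Cauchy–Schwarz inequality,

$$\mathrm{LReg}(P,K)\le C+\frac{bH^3K}4+\frac{HSA(S+1)}{2b}\log(K+1).$$

Substitute $\theta$ and use $H\le1/b$. ∎

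## 6 Regret Lower Bound

### 6.1 The Exact Rate

**Theorem 7 (Geometric mean bound).** *For every algorithm, every prior $\lambda$ and every $K\ge1$,*

$$\mathbb E_{P\sim\lambda}\mathrm{Val}(P,K)\le KV^*(\bar P_\lambda).$$

**Proof.** Apply Hölder's inequality and then Proposition 1:

$$e^{-b\mathbb E_\lambda\mathrm{Val}}=\prod_P\Big(\sum_\omega\sigma(\omega)P(\omega)e^{-bZ(\omega)}\Big)^{\lambda(P)}\ge\sum_\omega\sigma(\omega)\bar P_\lambda(\omega)e^{-bZ(\omega)}\ge e^{-bKV^*(\bar P_\lambda)}.$$

Taking logarithms proves the claim. ∎

Theorems 4 and 7 together give our main result.

**Corollary 8 (Exact characterization).** *Let $\beta<0$, and let $\mathcal P$ be any class.*

*(i) For $f:\mathcal P\to[-H,H]$, some algorithm has $\liminf_K\mathrm{Val}(P,K)/K\ge f(P)$ for all $P\in\mathcal P$ if and only if $f$ is feasible.*

*(ii) For every $K$,*

$$KD(\mathcal P)\le\inf_{\text{algorithms}}\ \sup_{P\in\mathcal P}\mathrm{LReg}(P,K)\le KD(\mathcal P)+\varepsilon_K.$$

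### 6.2 The Rate for Tabular MDPs

Let $D^\star$ be the supremum of $D(\mathcal P)$ over reward functions, with $\mathcal P$ the class of all kernels.

**Assumption 1.** $S\ge4$ and $H\ge4d$, where $d=\lceil\log_A(S-2)\rceil$.

**Theorem 9.** *Under Assumption 1, there is a universal $c>0$ such that*

$$c\min\{H,bH^3SA\}\le D^\star\le\min\{H,bH^3SA\}.$$

*Along any sequence of parameters with $d/H\to0$:*

*(i) If $bH^2SA\to\infty$, then $D^\star/H\to1$.*

*(ii) If $bH^2SA\to0$, then*

$$(1-o(1))(S-2)(A-1)\le\frac{24D^\star}{bH^3}\le(1+o(1))SA.$$

**Remark.** Liang and Luo suggest taking $|\beta|$ of order $1/H$, which makes (1) polynomial. That choice falls under case (i). In the worst case, every algorithm then loses almost the entire range of the return in each episode.

**Proof.** If $bH^2SA\le1$, then $e^{2bH}<24$. The upper bounds thus follow from Proposition 3 and $D^\star\le H$.

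*Hard instances.* We adapt the construction of Domingues et al. (2021). There are absorbing states $s_g,s_b$ and ordinary states $0,\dots,S-3$, with $s_1=0$. Label the actions $0,\dots,A-1$.

In the first $d$ steps, action $a$ moves state $j$ to $(Aj+a)\bmod(S-2)$. Every ordinary state is then reachable. At steps $d<h<H$, action $0$ keeps the current state. Every other triple $e=(h,j,a)$ is an *arm*, which leads to $s_g$ or $s_b$.

We declare $n\ge2$ arms active and send the others to $s_b$. The rewards will be chosen so that an active arm $e$ has return $c_e+R_e$ on success and $c_e$ on failure. All remaining paths will have return at most $c_0$.

Parametrize the success probability $p$ of arm $e$ by its tilt $q=pe^{-bR_e}/(pe^{-bR_e}+1-p)$. The arm then has value $c_e+v_e(q)$, where

$$v_e(q)=\frac1b\log\big(1+q(e^{bR_e}-1)\big).$$

Choose $q_e\le q'_e$ for each active arm. In the model $P^e$, arm $e$ uses $q_e'$ and every other active arm uses its lower parameter. Let $\lambda$ be uniform on these $n$ models.

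By Jensen's inequality,

$$q^{1-1/n}(q')^{1/n}+(1-q)^{1-1/n}(1-q')^{1/n}\ge e^{-\mathrm{kl}(q,q')/n}.$$

Hence the value of arm $e$ in $\bar P_\lambda$ is at most $c_e+u_e$, where

$$u_e=\Big(1-\frac1n\Big)v_e(q_e)+\frac1nv_e(q'_e)+\frac{\mathrm{kl}(q_e,q_e')}{bn}.$$

Since each policy in $\Pi$ uses at most one arm,

$$D^\star\ge\frac1n\sum_e\big(c_e+v_e(q_e')\big)-\max\Big\{c_0,\ \max_e(c_e+u_e)\Big\}.\tag{7}$$

*The order of $D^\star$.* Pay reward $1$ in $s_g$ during the last $R$ steps, and nothing otherwise. Activate the arms with $h\le H-R$, so that $n=(S-2)(A-1)(H-d-R)$. Use the same $q,q'$ for all of them, and put $y=b(n-1)R$. Then (7) reads

$$D^\star\ge\Big(1-\frac1n\Big)\Big[v(q')-v(q)-\frac Ry\mathrm{kl}(q,q')\Big].$$

If $y\ge2$, take $q=0$ and $q'=1-1/y$. Concavity gives $v(q')\ge q'R$, so

$$D^\star\ge\Big(1-\frac1n\Big)R\Big(1-\frac{1+\log y}y\Big)\ge\frac R{14}.\tag{8}$$

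If $y<2$, then $bR<2$, and the derivative of $v$ is at least $(1-e^{-bR})/b\ge R/3$. Take $q=1/2$ and $q'=1/2+y/18$. Then $\mathrm{kl}(q,q')\le3(y/18)^2$, which gives $D^\star\ge Ry/216$.

For $R=\lfloor H/2\rfloor$ we have $R\ge H/3$, $n\ge\max\{2,SAH/16\}$ and $y\ge bH^2SA/96$. This proves the lower bound with a universal constant.

*Case (i).* Take $R=H-d-\ell$ with $\ell=\big\lceil H/\sqrt{\min\{H,bH^2SA\}}\big\rceil$. Then $R/H\to1$, $n\to\infty$ and $y\to\infty$. The first inequality in (8) gives the claim.

The lower bound in case (ii) is proved in Appendix A.1. ∎

## 7 The Risk-seeking Case

**Theorem 10.** *Let $\beta>0$ and $N=A^{1+S(H-2)}$. For every reward function, some algorithm has $\mathrm{LReg}(P,K)\le\beta^{-1}\log N$ for all $P$ and $K$. For the reward $r_h(s,a)=\mathbb I\{s=1\}$,*

$$\lim_{K\to\infty}\ \inf_{\text{algorithms}}\ \sup_P\mathrm{LReg}(P,K)=\frac{\log N}\beta.$$

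**Remark.** The algorithm draws one policy at random and never changes it. Ignoring all data is thus asymptotically minimax optimal for a risk-seeking agent.

**Proof.** Let $\mathcal I$ consist of $(1,s_1)$ and all pairs $(h,s)$ with $1<h<H$. There are $N$ assignments $\pi$ of actions to $\mathcal I$. Complete each with greedy actions at step $H$. One of the resulting policies is optimal. Committing to a uniformly random one therefore gives $\mathbb Ee^{\beta\sum_kZ^k}\ge e^{\beta KV^*}/N$.

For the lower bound, fix $S,A,H,\beta$ and let $\epsilon=K^{-3/4}$. Constants below may depend on the fixed parameters, but not on the algorithm. Let $p^0$ be uniform on the states, and let $p^\epsilon$ move mass $\epsilon$ from state $2$ to state $1$. The model $P^{(\pi)}$ has row $p^\epsilon$ at the actions prescribed by $\pi$, and row $p^0$ elsewhere.

Put

$$w_\epsilon=\sum_sp^\epsilon(s)e^{\beta\mathbb I\{s=1\}}=w_0+\epsilon(e^\beta-1),\qquad\tilde p^\epsilon(s)=\frac{p^\epsilon(s)e^{\beta\mathbb I\{s=1\}}}{w_\epsilon}.$$

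Then $e^{\beta V^*}=e^{\beta\mathbb I\{s_1=1\}}w_\epsilon^{H-1}$ in every model. Let $M_\pi$ count the actions at steps $h<H$ that differ from $\pi$. Substitution gives

$$e^{-\beta\,\mathrm{LReg}(P^{(\pi)},K)}=\tilde{\mathbb E}_\pi\,(w_0/w_\epsilon)^{M_\pi},$$

where $\tilde{\mathbb E}_\pi$ uses the tilted rows.

Let $\tilde{\mathbb E}_0$ use the row $\tilde p^0$ everywhere. By the chain rule, the relative entropy between the two laws of the history is $O(K\epsilon^2)=o(1)$. The integrand lies in $[0,1]$, so replacing $\tilde{\mathbb E}_\pi$ by $\tilde{\mathbb E}_0$ changes the expectation by $o(1)$.

Under $\tilde{\mathbb E}_0$, the states after step $1$ are i.i.d. with full support. Thus, for some $c'>0$, every pair in $\mathcal I$ is visited at least $c'K$ times with probability $1-o(1)$. On that event, $M_\pi+M_{\pi'}\ge c'K$ for all $\pi\ne\pi'$, so at most one $M_\pi$ is below $c'K/2$. Since $\epsilon K\to\infty$,

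$$\sum_\pi e^{-\beta\,\mathrm{LReg}(P^{(\pi)},K)}\le1+N(w_0/w_\epsilon)^{c'K/2}+o(1)=1+o(1).$$

The smallest term is at most $(1+o(1))/N$. ∎

## 8 Discussion

### 8.1 Comparison with `RODI`

The optimal loss per episode tends to zero with $b$. Algorithms designed for (1) do not share this property.

**Proposition 11.** *Fix $\beta<0$ and $\epsilon\in(0,1)$. There are two MDPs $P^0,P^1$, with three states, two actions and common rewards, for which the following holds. Suppose an algorithm selects policies in $\Pi$ and, on $P^0$, has $\mathrm{Regret}(K)\le g(K)=o(K)$ with probability at least $1/2$. Then*

$$\mathrm{LReg}(P^1,K)\ge(H-1-2\epsilon-o(1))K.$$

**Proof.** At step $1$, a safe action pays $\epsilon$ and leads to an absorbing state with no reward. A risky action pays $0$. With probability $p$ it leads to an absorbing state that pays $1$ per step, and otherwise it leads to the state with no reward. Let $p=0$ in $P^0$. In $P^1$, take $p<1$ large enough that $V^*(P^1)\ge H-1-\epsilon$.

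Consider the event that the risky action is used at most $g(K)/\epsilon$ times and always fails. It has probability at least $1/2$ under $P^0$, and hence at least $\frac12(1-p)^{g(K)/\epsilon}=e^{-o(K)}$ under $P^1$. The total reward on this event is at most $\epsilon K$. Therefore $\mathrm{Val}(P^1,K)\le\epsilon K+o(K)$. ∎

By (1), this applies to `RODI` with any fixed failure probability $\delta\le1/2$. The conclusion holds however small $|\beta|$ is.

### 8.2 Connection to the Decision-estimation Coefficient

For $\gamma>0$, define

$$\mathrm{dec}_\gamma(\mathcal P)=\sup_Q\ \inf_{p\in\Delta(\Pi)}\ \sup_{P\in\mathcal P}\ \mathbb E_{\pi\sim p}\Big[V^*(P)-V^\pi(P)-\gamma\,\mathrm{KL}(Q^\pi\|\tilde P^\pi)\Big],$$

where $Q$ assigns to each $\pi$ a law $Q^\pi$ on $\Omega_\pi$. This is the DEC of the tilted models, with an unrestricted reference model and with relative entropy in place of the squared Hellinger distance.

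**Proposition 12.** *If all kernels in $\mathcal P$ have positive entries, then $D(\mathcal P)=\mathrm{dec}_{1/|\beta|}(\mathcal P)$.*

The proof is in Appendix A.2. In bounds on expected regret, $\gamma$ is a tuning parameter. Here it is the risk tolerance $1/|\beta|$, and the coefficient equals the loss per episode. The complexity of estimation enters only the remainder $\varepsilon_K$.

## 9 Closing Remarks

We have determined how far the guarantees of Liang and Luo extend when EntRM is applied to the whole learning process. A risk-averse agent loses exactly $D(\mathcal P)$ per episode in the minimax limit. A risk-seeking agent loses a bounded amount in total.

Two questions remain. We do not know whether the exact rate can be attained in polynomial time, since `LBVI` loses a logarithmic factor. Our remainder terms also grow as $\beta\to0$, so they do not describe the transition to risk-neutral regret when $|\beta|$ is of order $K^{-1/2}$.

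## Appendix A. Missing Proofs

### A.1 Lower Bound in Theorem 9(ii)

At every step, pay $1/2$ in ordinary states, $1$ in $s_g$ and $0$ in $s_b$. Activate all $n=(S-2)(A-1)(H-1-d)$ arms, so that $n\to\infty$. An arm at step $h$ has $c_e=h/2$ and $R_e=H-h$, and $c_0=H/2$.

Set $\epsilon_e=bnR_e/4$ and $q_e'=q_e+\epsilon_e$. Both $\epsilon_e$ and $bR_e$ are at most $bH^2SA\to0$. Hence the derivative of $v_e$ is $(1+o(1))R_e$ on $[0,1]$. Moreover, uniformly in $e$ and in $q_e\in[1/4,3/4]$,

$$\frac{\mathrm{kl}(q_e,q_e')}{bn}=(1+o(1))\frac{R_e\epsilon_e}{8q_e(1-q_e)}.$$

It follows that $u_e/R_e=q_e+o(1)$. By continuity, we can choose $q_e=1/2+o(1)$ with $u_e=R_e/2$ exactly. Then $c_e+u_e=H/2$ for every arm, and

$$v_e(q_e')-u_e=\Big(1-\frac1n\Big)\big(v_e(q'_e)-v_e(q_e)\big)-\frac{\mathrm{kl}(q_e,q'_e)}{bn}=(1+o(1))\frac{R_e\epsilon_e}2.$$

By (7),

$$D^\star\ge(1-o(1))\frac b8\sum_eR_e^2=(1-o(1))\frac{bH^3(S-2)(A-1)}{24}.\qquad∎$$

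### A.2 Proof of Proposition 12

Fix $Q$. All payoffs are finite and $\Delta(\Pi)$ is compact. The minimax theorem therefore replaces $\inf_p\sup_P$ by $\sup_\lambda\min_\pi$, with $P\sim\lambda$.

Now exchange the suprema over $Q$ and $\lambda$. Each $Q^\pi$ can be optimized separately. By the Gibbs variational principle,

$$\min_{Q^\pi}\mathbb E_\lambda\mathrm{KL}(Q^\pi\|\tilde P^\pi)=-\log\sum_{\tau\in\Omega_\pi}\prod_P\tilde P^\pi(\tau)^{\lambda(P)}=b\big(V^\pi(\bar P_\lambda)-\mathbb E_\lambda V^\pi(P)\big).$$

Thus $\mathrm{dec}_{1/b}(\mathcal P)=\sup_\lambda\min_\pi\{\mathbb E_\lambda V^*(P)-V^\pi(\bar P_\lambda)\}=D(\mathcal P)$. ∎
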